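# Local Relative Entropy and the Price of Parameter-Free PAC-Bayes Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the parameter $\lambda$ of a PAC-Bayes bound can be tuned in hindsight, if the bound concerns the regret of a contextual bandit agent. We prove a parameter-free regret bound for every prior. It depends on the relative entropy that remains once posterior and prior are restricted to one cell of a partition of the contexts. We also prove a converse that applies to all algorithms. For every binary linear policy class and every known context sequence, the two bounds match up to logarithms and give the entire trade-off between simple and complex comparators. For priors with independent embeddings of $f$ categorical features, the optimal regret scales as $\sqrt T\,\mathrm{KL}^{f/(f+1)}$. For Gaussian priors on halfspaces, it is linear in $\mathrm{KL}$.

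## I. Introduction

In a contextual bandit problem, an agent is shown a context in each of $T$ rounds, picks one of $K$ actions, and sees the reward of that action only. Its regret against a policy is the reward it forgoes by not following that policy. PAC-Bayes analysis describes a policy by a posterior $\rho$ over decision rules, and measures its complexity by the relative entropy $\mathrm{KL}=\mathrm{KL}(\rho\|\mu)$ to a prior $\mu$.

For offline reward estimates, the bounds of Seldin et al. [1] contain a parameter $\lambda$ whose best value depends on $\mathrm{KL}$. Gouverneur, Oechtering and Skoglund [2] use the technique of [3] to remove this parameter while keeping the rate of its best value. They name regret bounds as the next step.

Online, $\lambda$ is also a learning rate. It determines which data are collected, so a union bound cannot tune it afterwards. Exponential weights [4] has regret of order $\lambda KT+\mathrm{KL}/\lambda$. This is $\sqrt{KT\cdot\mathrm{KL}}$ if $\lambda$ is chosen for the comparator, but $\sqrt{KT}(1+\mathrm{KL})$ if it is chosen for the simplest comparators. The PAC-Bayes analysis in [5] retains a square-root dependence on complexity, but grows as $T^{2/3}$.

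Foster, Krishnamurthy and Luo [6] asked whether the tuned rate can hold for all comparators at once. Marinov and Zimmert [7] constructed policy classes for which it cannot. On the positive side, following Qian and Wei [8], Zhang [9] attained the tuned rate in expectation for action sequences with an unknown number of switches, against an oblivious adversary. These results concern particular classes. They do not say what is attainable for a given prior.

We address that question with three theorems. Theorem 1 holds for every prior. In its simplest form, it bounds the regret, up to logarithms, by
$$\sqrt{KT}\Big(\sqrt{\mathrm{KL}}+\min_N\,\{N+D_N\}\Big),$$
where $D_N$ is essentially the largest relative entropy visible on one cell when the contexts are split into $N$ cells. The minimum is taken after seeing the data, and the tuned rate follows whenever $D_N\approx\mathrm{KL}/N$. Theorem 2 is a general converse. Theorem 3 shows that the two bounds match on every binary linear class, and decides the question of [6] instance by instance for nested sequences of such classes. We then determine the optimal dependence on $\mathrm{KL}$ for two standard families of priors.

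The idea of paying for exploration with negative regret comes from [8]. Doubling a learning rate when local subroutines have earned enough observable credit is the mechanism of [9]. Our contributions are the local relative entropy, the bound for arbitrary priors, and the matching converses.

The remaining sections are as follows:

- Section II gives the model and two examples of priors.
- Section III proves a parametric bound, the parameter-free bound, and the converses.
- Section IV concludes and states what remains open.

## II. Preliminaries

### A. General Notation

We write $[T]=\{1,\dots,T\}$, $\langle\cdot,\cdot\rangle$ for the inner product, and $\delta_h$ for a point mass. The letters $C,c$ denote positive universal constants. The notation $\tilde O$ hides a constant times a fixed power of $\ln(2T/\beta)$, where $\beta$ is the failure probability.

### B. Contextual Bandits

The action set $\mathcal A$ has $K\ge2$ elements, and the horizon $T\ge2$ is known. The context set $\mathcal X$ is finite, but its size never enters our bounds. A sequence of contexts $x_t\in\mathcal X$ and rewards $r_t\in[0,1]^{\mathcal A}$ is fixed before the interaction. In round $t$, the agent sees $x_t$, selects $A_t$, and observes $r_t(A_t)$.

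A *rule* is a map $h:\mathcal X\to\mathcal A$. Priors and posteriors are distributions on rules. The regret against $\rho$ is
$$\mathrm{reg}_t(\rho)=\sum_{s\le t}\big(\mathbb E_{h\sim\rho}[r_s(h(x_s))]-r_s(A_s)\big),$$
and $\mathrm{reg}_t(h)=\mathrm{reg}_t(\delta_h)$. Our upper bounds cover the stochastic model of [2] by conditioning on the sequence. If rules are indexed by parameters, relative entropies may be computed on the parameters, since this can only increase them.

**Example 1 (Embedding priors).** A context $x=(x^1,\dots,x^f)$ consists of $f$ categorical features, such as a user and a product. There is a shared parameter $\theta_0$, and a parameter $\theta_v$ for each value $v$ of each feature. The rule is
$$h(x)=F(x,\theta_0,\theta_{x^1},\dots,\theta_{x^f})$$
for an arbitrary known $F$. Under the prior, the $\theta_v$ are independent given $\theta_0$. All parameters are discrete. For some $b\ge1$, every possible value of $\theta_0$, and of $\theta_v$ given $\theta_0$, has probability at least $e^{-b}$. Co-clustering [10] is a model of this kind with $f=2$.

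**Example 2 (Gaussian halfspaces).** Contexts are unit vectors in $\mathbb R^d$ and $\mathcal A=\{0,1\}$. With probability $1/2$, the prior picks the rule that always plays $0$. Otherwise it picks $h(x)=\mathbf 1\{\langle\theta,x\rangle>0\}$ with $\theta\sim\mathcal N(0,I_d)$. Gaussian priors on linear rules are common in offline PAC-Bayes learning [11].

### C. Safe Agents

Our converses use $\mathcal A=\{0,1\}$ and the default rule $h_0\equiv0$. As in [12], [13], they weigh the regret against a favored comparator against the regret against the others.

**Definition 1 (Safety).** An agent is *$W$-safe* on a context sequence if, for every reward sequence, $\max_{t\le T}\mathrm{reg}_t(h_0)\le W$ with probability at least $0.9$.

Any high-probability regret bound implies safety. Suppose that $\mathrm{reg}_T(h_0)\le W$ with probability $1-1/(10T)$ for every reward sequence. Setting the rewards after round $t$ to zero gives the same bound at time $t$, and a union bound over $t$ gives $W$-safety.

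## III. PAC-Bayes Regret Bounds

### A. A Parametric Bound

We use two classical tools; see [14], [15].

**Lemma 1 (Donsker–Varadhan).** For distributions $\sigma,\nu$ on a finite set and any function $g$,
$$\mathbb E_\sigma[g]\le\mathrm{KL}(\sigma\|\nu)+\ln\mathbb E_\nu[e^g].$$

**Lemma 2 (Ville; Hoeffding–Azuma).** A nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. A martingale started at $0$, whose increments lie in predictable intervals of length $a$, exceeds $u>0$ within $T$ steps with probability at most $e^{-2u^2/(a^2T)}$.

Our building block is exponential weights with implicit exploration [16], which we call a *Gibbs learner*. It has a finite set of experts, a prior $\nu$ on them, a rate $\lambda>0$ and a share $\alpha\in(0,1]$.

Before each round, the past determines whether the learner is *active*. If it is, the past also determines each expert's advice $e_t$, a distribution on $\mathcal A$. The learner proposes
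$$p_t=\mathbb E_{e\sim\nu_t}[e_t],\qquad \nu_t(e)\propto\nu(e)\exp\Big(-\lambda\sum_{s<t}\langle e_s,\hat\ell_s\rangle\Big),$$
where the sum runs over active rounds. The learner is *called* with conditional probability $\alpha$, in which case $A_t\sim p_t$. With $\ell_t=1-r_t$, its importance sampling estimate is
$$\hat\ell_t(a)=\frac{\mathbf 1\{\text{called},\,A_t=a\}\,\ell_t(a)}{\alpha p_t(a)+\lambda}.$$

**Proposition 1 (Parametric PAC-Bayes regret bound).** Let $L>0$. With probability at least $1-2e^{-L}$, for all $t$ and all distributions $\sigma$ on the experts,
$$\sum_{s\le t}\langle\mathbb E_\sigma[e_s]-p_s,r_s\rangle\le\frac{2(\mathrm{KL}(\sigma\|\nu)+L)}{\lambda}+\frac{3\lambda K}{2\alpha}\,n_t,$$
where the sum runs over the $n_t$ active rounds up to $t$.

*Proof:* Let $\mathbb E_t$ denote expectation given the past. If the learner is called and plays $a$, then $\lambda\hat\ell_t(a)\le y/(1+y)\le\ln(1+y)$ with $y=\lambda\ell_t(a)/(\alpha p_t(a))$. Hence $\mathbb E_t e^{\lambda\hat\ell_t(a)}\le1+\lambda\ell_t(a)$. By Jensen's inequality, $\mathbb E_t e^{\lambda\langle e_t,\hat\ell_t-\ell_t\rangle}\le1$. We average the resulting supermartingales over $\nu$ and apply Lemmas 2 and 1. With probability at least $1-e^{-L}$, for all $t$ and $\sigma$,
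$$\lambda\,\mathbb E_\sigma\sum_{s\le t}\langle e_s,\hat\ell_s-\ell_s\rangle\le\mathrm{KL}(\sigma\|\nu)+L.\tag{1}$$

Next let $Z_t=\mathbb E_\nu\exp(-\lambda\sum_{s\le t}\langle e_s,\hat\ell_s\rangle)$. For every $a$,
$$p_t(a)\big(\ell_t(a)-\mathbb E_t\hat\ell_t(a)\big)\le\lambda/\alpha,\qquad p_t(a)\,\mathbb E_t[\hat\ell_t(a)^2]\le1/\alpha.$$
Using Jensen's inequality and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, in an active round we get
$$\mathbb E_t\frac{Z_t}{Z_{t-1}}\le\mathbb E_t\sum_ap_t(a)e^{-\lambda\hat\ell_t(a)}\le\exp\Big(-\lambda\langle p_t,\ell_t\rangle+\frac{3\lambda^2K}{2\alpha}\Big).$$
So, with probability at least $1-e^{-L}$, for all $t$,
$$\lambda\sum_{s\le t}\langle p_s,\ell_s\rangle\le-\ln Z_t+\frac{3\lambda^2K}{2\alpha}n_t+L.$$
By Lemma 1, $-\ln Z_t\le\lambda\mathbb E_\sigma\sum_{s\le t}\langle e_s,\hat\ell_s\rangle+\mathrm{KL}(\sigma\|\nu)$. Combining these with (1) proves the claim. ∎

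### B. A Parameter-Free Bound for Every Prior

For $J\subseteq\mathcal X$, let $\rho_J$ be the law of the restriction of $h\sim\rho$ to $J$. Let $T_J$ be the number of rounds $t\le T$ with $x_t\in J$.

**Definition 2 (Local relative entropy).** A *scheme* $\mathsf S$ of size $N\le T$ is a distribution on partitions of $\mathcal X$ into at most $N$ cells. The local relative entropy of $\rho$ is
$$D_{\mathsf S}(\rho)=\mathbb E_{\mathcal P\sim\mathsf S}\Big[\max_{J\in\mathcal P}\ \min\Big\{1,\frac{NT_J}{T}\Big\}\big(1+\mathrm{KL}(\rho_J\|\mu_J)\big)\Big].\tag{2}$$

The minimum discounts rarely visited cells, and matters only for Theorem 3. The agent does not need to know the counts $T_J$. We always have $1\le D_{\mathsf S}(\rho)\le1+\mathrm{KL}(\rho\|\mu)$.

**Theorem 1 (Parameter-free PAC-Bayes regret bound).** Fix any prior $\mu$, schemes $\mathsf S_1,\dots,\mathsf S_H$ of sizes $N_1,\dots,N_H$, a number $w\ge1$, and $\beta\in(0,1)$. Let $L=\lceil10\ln(2HT/\beta)\rceil$. There is an agent such that, for every sequence of contexts and rewards, with probability at least $1-\beta$,
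$$\mathrm{reg}_t(\rho)\le CHL^7\sqrt{KT}\Big(w+\sqrt{\mathrm{KL}(\rho\|\mu)}+\sqrt{N_iD_{\mathsf S_i}(\rho)}+\frac{D_{\mathsf S_i}(\rho)}{w}\Big)$$
for all $t\le T$, all $\rho$ and all $i\le H$.

In particular, $w=1$ gives
$$\mathrm{reg}_t(\rho)\le CHL^7\sqrt{KT}\Big(\sqrt{\mathrm{KL}(\rho\|\mu)}+\min_i\{N_i+D_{\mathsf S_i}(\rho)\}\Big).\tag{3}$$

The agent runs a cautious main learner together with *scouts*. A scout multiplies its learning rate by $1/q$ on a fraction $q$ of the cells, which leaves its exploration cost unchanged. If the main learner misses a large reward, some scout collects a visible part of it. That surplus pays for doubling all the rates.

*Proof:* **Step 1: the agent.** Put $n=4HL^3$ and $B=24nKT$. The agent works in phases $k=0,1,\dots$ with budgets $W_k=2^kw\sqrt{2BL}$. A phase with budget $W$ starts $n+1$ fresh Gibbs learners.

The *main learner* is always active. Its experts are the rules, its prior is $\mu$, its share is $1/2$, and its rate is $W/(3KT)$. We write $p_t^0$ for its proposal.

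For each $i\le H$, the agent draws $4L$ independent partitions from $\mathsf S_i$. Each partition receives one *scout* for every pair $(q,m)$ with $1/q,\,m\in\{1,2,4,\dots,2^{L-1}\}$. This makes $n$ scouts. With $U=\min\{T,N_im\}$, the scout is defined as follows.

- It keeps each cell independently with probability $q$.
- A round is eligible if it is one of the first $m$ visits of the phase to a kept cell. The scout is active in the first $\lfloor4qU\rfloor$ eligible rounds. In all other rounds it proposes $p_t^0$.
- An expert assigns to each kept cell $J$ either a rule on $J$, or a symbol $\star$ that means "advise $p_t^0$".
- The prior is the product over kept cells of $(1-1/T)\delta_\star+\mu_J/T$.
- The share is $1/(2n)$ and the rate is $W/(12nKqU)$.

In each round the agent draws a fair sign $\epsilon_t$. It calls the main learner if $\epsilon_t=-1$, and a uniformly chosen scout otherwise. Until Step 4, all sums over time start at the beginning of the phase. The phase ends after the first round in which
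$$Y_t:=2\sum_{s\le t}\epsilon_sr_s(A_s)\ge23W.$$
A phase with $W>T$ cannot end, so there are at most $1+\log_2T\le L$ phases.

**Step 2: one phase.** We condition on the past at the start of the phase, and analyze the phase as if it ran until round $T$. Let $\Gamma_t(\rho)$ be the lead of $\rho$ over the main learner, and let $G_t$ be the lead of a scout with proposals $p_s$:
$$\Gamma_t(\rho)=\sum_{s\le t}\big(\mathbb E_\rho[r_s(h(x_s))]-\langle p_s^0,r_s\rangle\big),\qquad G_t=\sum_{s\le t}\langle p_s-p_s^0,r_s\rangle.$$
Let $\Gamma_{t,J}(\rho)$ be the part of $\Gamma_t(\rho)$ from rounds with $x_s\in J$. Let $\bar G_t$ be the average of $G_t$ over the scouts.

The following statements hold for all $t$ and $\rho$, outside an event of probability $(2n+5)e^{-L}$.

First, Proposition 1 for the main learner gives
$$\Gamma_t(\rho)\le6KT\big(\mathrm{KL}(\rho\|\mu)+L\big)/W+W.\tag{4}$$

Second, fix a scout and a set $\mathcal B$ of kept cells whose visits up to time $t$ were all active. Let $\sigma$ be the product of $\rho_J$ on the cells of $\mathcal B$ and $\delta_\star$ on the other kept cells. There are at most $T$ cells, and $-\ln(1-1/T)\le2/T$. So the relative entropy of $\sigma$ to the scout's prior is at most $2+\sum_{J\in\mathcal B}(\mathrm{KL}(\rho_J\|\mu_J)+\ln T)$.

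For this scout, $2/\lambda=qBU/(WT)$, and the last term in Proposition 1 is at most $W$. Since $B(2+L)/W\le W$, we obtain
$$G_t\ge\sum_{J\in\mathcal B}\Big(\Gamma_{t,J}(\rho)-\frac{qB}{W}\frac UT\big(\mathrm{KL}(\rho_J\|\mu_J)+\ln T\big)\Big)-2W.\tag{5}$$
Taking $\mathcal B$ empty shows that every scout has $G_t\ge-2W$.

Third, $Y_t-\bar G_t$ is a martingale, and so is $\sum_{s\le t}(\langle p^0_s,r_s\rangle-r_s(A_s))+\bar G_t/2$. Since $W^2\ge8TL$, Lemma 2 gives
$$|Y_t-\bar G_t|\le W,\qquad R_t(\rho)\le\Gamma_t(\rho)-\bar G_t/2+W\le\Gamma_t(\rho)+2W,\tag{6}$$
where $R_t(\rho)$ is the agent's regret within the phase.

**Step 3: a large lead ends the phase.** Fix $i$. Write $N=N_i$ and $\Lambda=\Lambda(\rho)=8LD_{\mathsf S_i}(\rho)$, and define
$$\Theta(\rho)=L^2\Big(112nW+\frac{64B\Lambda}{W}+\sqrt{448nNB\Lambda}\Big).$$
We claim that, outside a further event of probability $e^{-L}$,
$$\Gamma_t(\rho)\le\Theta(\rho)+1\quad\text{for all $\rho$ and all rounds $t$ of the actual phase.}\tag{7}$$

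The sequence $(p_t^0)$ depends only on the signs and on the main learner's own draws. It is therefore independent of the partitions and the kept cells, and we condition on all of it.

Let $\tau$ be the first time at which $\Gamma_\tau(\rho)>\Theta(\rho)$ for some $\rho$. If there is no such time, (7) holds. Otherwise fix such a $\rho$ and put $\gamma=\Gamma_\tau(\rho)/L^2$. Leads grow by at most $1$ per round, so it suffices to show that the phase ends by time $\tau$.

Consider one of the $4L$ partitions drawn from $\mathsf S_i$. Group its cells with $T_J\ge1$ according to the least power of two $m\ge T_J$. There are at most $L$ groups, so one group has total lead at least $L\gamma$. Fix its value of $m$.

For some $z\le N$, this group contains $z$ cells with $\Gamma_{\tau,J}(\rho)\ge\gamma/z$. Otherwise its $z$-th largest lead would be below $\gamma/z$ for every $z$, and its total would be below $\gamma(1+\ln N)\le L\gamma$. Call these $z$ cells *good*.

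Let $u=\max\{16/z,\,112nW/\gamma\}$, and let $q$ be the least grid value with $q\ge\min\{1,u\}$. Since $\gamma\ge112nW$ and $u\ge16/T$, we have $112nW/\gamma\le q\le2u$. Moreover, $q=1$ or $qz\ge16$.

Consider the scout $(q,m)$ of this partition. Each of the following events fails with probability at most $1/4$:

1. The maximum in (2) is at most $4D_{\mathsf S_i}(\rho)$. This follows from Markov's inequality.
2. At least $qz/2$ good cells are kept. This is certain if $q=1$, and otherwise follows from Chebyshev's inequality given the partition.
3. At most $4qU$ rounds are eligible. This follows from Markov's inequality, since their expected number given the partition is at most $qU$.

The partitions and their scouts are drawn independently. So, with probability at least $1-(3/4)^{4L}\ge1-e^{-L}$, all three events hold for one of them.

For that scout, all visits to kept good cells are active, by event 3 and $T_J\le m$. A good cell also has $m\le2T_J$, so event 1 gives
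$$\frac UT\big(\mathrm{KL}(\rho_J\|\mu_J)+\ln T\big)\le2L\min\Big\{1,\frac{NT_J}T\Big\}\big(1+\mathrm{KL}(\rho_J\|\mu_J)\big)\le\Lambda.$$
By $q\le2u$ and the definition of $\Theta$,
$$\frac{2zqB\Lambda}{W}\le\max\Big\{\frac{64B\Lambda}{W},\frac{448nNB\Lambda}{\gamma}\Big\}\le\gamma.$$
Each kept good cell therefore contributes at least $\gamma/(2z)$ to (5). Hence
$$G_\tau\ge q\gamma/4-2W\ge28nW-2W.$$
Every other scout has lead at least $-2W$, so $\bar G_\tau\ge26W$. By (6), $Y_\tau\ge25W$, and the phase ends by time $\tau$. This proves (7).

**Step 4: summing over phases.** The total failure probability is at most
$$L(2n+5+H)e^{-L}\le9HL^4e^{-L}\le700He^{-L/2}\le\beta.$$
Fix $\rho$, $i$ and $t$. Let $V=\sqrt{6KT(\mathrm{KL}(\rho\|\mu)+L)}$, which we may assume finite. Let $k^*$ be the least $k$ with $W_k\ge V$.

In a phase $k\ge k^*$, (4) bounds the lead of $\rho$ by $2W_k$. By (6), the regret within the phase never exceeds $4W_k$. When such a phase ends, the average lead of the scouts is at least $22W_k$, so its regret is at most
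$$2W_k-11W_k+W_k=-4W_{k+1}.$$
Each completed phase thus pays for the next one. Together, the phases $k\ge k^*$ contribute at most $4W_{k^*}\le4W_0+8V$.

For the phases $k<k^*$ we use (6) and (7). There are at most $L$ of them, and they satisfy $\sum W_k\le2V$ and $\sum1/W_k\le2/W_0$. They contribute at most
$$CL^2\big(nV+B\Lambda/W_0+L\sqrt{nN_iB\Lambda}\big).$$
Substituting the values of $n$, $B$, $\Lambda$, $V$ and $W_0$ proves the theorem. ∎

### C. A General Converse

Theorem 1 is strong when small sets of contexts can be learned cheaply. The next result shows that, when no small set can, a safe agent cannot afford to start learning.

**Theorem 2 (Converse).** Fix a context sequence, a set of rounds $I\subseteq[T]$, and $W\ge\sqrt T$. Let $\nu$ be a distribution on binary rules with $\nu\{h(x_t)=1\}=1/2$ for all $t\in I$. Suppose that an integer $m$ and a number $\kappa$ satisfy $0<\kappa\le m\le|I|/10$ and $m\kappa\ge10^5W^2$, and that
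$$\nu\Big\{\sum_{t\in J}h(x_t)>\frac{2m}3\Big\}\le e^{-\kappa}\quad\text{for all }J\subseteq I\text{ with }|J|=m.\tag{8}$$
Then there is a joint law of $h\sim\nu$ and the rewards under which every $W$-safe agent has
$$\mathbb E[\mathrm{reg}_T(h)]\ge W|I|/m.$$
This holds even if the agent knows the contexts in advance.

*Proof:* Put $\Delta=40W/m$. Since $m^2\ge10^5W^2$, we have $\Delta<1/4$. Since $m\le W^2$, we have $\kappa\ge10^5$.

Draw $h\sim\nu$. Given $h$, draw the rewards $r_t(1)$, $t\in I$, as independent Bernoulli variables with means $1/2+\Delta(h(x_t)-3/4)$. All other rewards equal $1/2$. Call a round $t\in I$ with $A_t=1$ a *trial*.

Let $P$ be the joint law of $h$ and the interaction, stopped after the $m$-th trial or at time $T$. Let $Q$ be the corresponding law when the Bernoulli means are all $1/2$. We have $\mathrm{KL}(\mathrm{Ber}(1/2+y)\|\mathrm{Ber}(1/2))\le4y^2$, so the chain rule gives
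$$\mathrm{KL}(P\|Q)\le\tfrac94m\Delta^2=3600W^2/m\le0.036\,\kappa.$$

Let $E$ be the event that there are at least $m$ trials, and that $h(x_t)=1$ in more than $2m/3$ of the first $m$. Under $Q$, the trials are independent of $h$, so (8) gives $Q(E)\le e^{-\kappa}$. By data processing,
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\kappa}\le0.04.$$

Let $M$ be the sum of $r_t(1)-\mathbb E[r_t(1)\mid h]$ over the trials of the stopped interaction. It is a stopped martingale, so $\mathbb E[M^2]\le m/4$ and $P(M>2W)\le1/16$.

Suppose there are at least $m$ trials, $E$ fails, and $M\le2W$. At the $m$-th trial, the regret against $h_0$ is then at least $m\Delta/12-2W>W$. Safety therefore bounds the probability of making $m$ trials by $0.04+1/16+0.1\le0.21$. The expected number of trials is at most $m+0.21|I|\le0.31|I|$.

Given $h$, the action $h(x_t)$ has the highest mean in every round, and the gap on $I$ is at least $\Delta/4$. Hence
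$$\mathbb E[\mathrm{reg}_T(h)]\ge\frac\Delta4\,\mathbb E\sum_{t\in I}\big(h(x_t)-A_t\big)\ge\frac\Delta4(0.5-0.31)|I|\ge\frac{W|I|}m.\qquad∎$$

### D. The Optimal Trade-Off for Linear Classes

We now fix a known context sequence and identify each binary rule with its vector of $T$ actions. A *linear class* is a subspace $\Pi\subseteq\mathbb F_2^T$. Examples are parities, polynomials of bounded degree over $\mathbb F_2$, and graph cuts, on any context sequence.

For $J\subseteq[T]$, let $\mathrm{rk}(J)$ be the dimension of the restriction of $\Pi$ to $J$. On the rounds in $J$ alone, tuned exponential weights has expected regret of order $\sqrt{|J|\,\mathrm{rk}(J)}$.

**Definition 3 (Splitting number).** For $W\ge\sqrt T$, let $N_\Pi(W)$ be the least number of cells in a partition of $[T]$ whose cells all satisfy $|J|\,\mathrm{rk}(J)\le W^2$.

Cutting each cell of rank $k\ge1$ into pieces of size at most $\lfloor W^2/k\rfloor$ shows that
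$$N_\Pi(W)\le\lceil2V^2/W^2\rceil\,N_\Pi(V)\quad\text{for }V\ge W.\tag{9}$$

**Theorem 3 (Optimal trade-off).** Let $W\ge\sqrt T$.

(a) Let $\Pi$ be any linear class. For a $W$-safe agent, let $\Gamma$ be the supremum of $\mathbb E[\mathrm{reg}_T(h)]$ over $h\in\Pi$ and all reward sequences. Then
$$W+\Gamma\ge c\,WN_\Pi(W)/\ln T.$$

(b) Let $\Pi_1\subset\Pi_2\subset\cdots$ be linear classes of dimensions $d_j$. There is an agent such that, with probability at least $1-\beta$, for all $t$, all $j$ and all $h\in\Pi_j$,
$$\mathrm{reg}_t(h_0)\le\tilde O(W),\qquad\mathrm{reg}_t(h)\le\tilde O\big(WN_{\Pi_j}(W)+\sqrt{Td_j}\big).$$
For a single class, the term $\sqrt{Td_j}$ can be omitted.

*Proof:* (a) Let $V=600W$, and let $\nu$ be uniform on $\Pi$. We build a partition greedily. The rounds where all of $\Pi$ vanishes form one cell, of rank zero. Every other coordinate of $h\sim\nu$ is a fair bit.

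We then run stages $v=2^{\lfloor\log_2T\rfloor},\dots,2,1$. Stage $v$ removes cells of size $v$ with $v\cdot\mathrm{rk}(J)\le V^2$ for as long as possible. The first stage removes at most one cell, and the last stage removes everything left.

Let $I$ be the remainder after stage $v$, and suppose that $|I|\ge100v$. Let $k$ be the least rank of a $v$-element subset of $I$. Then $k\le v$ and $vk>V^2$. We verify (8) with $m=10v$ and $\kappa=k/32$.

Given $J\subseteq I$ of size $m$, repeatedly extract blocks of size $k$ and rank $k$, until fewer than $v$ rounds remain. The blocks cover more than $9m/10$ rounds. If $h$ has more than $2m/3$ ones on $J$, its average over the blocks exceeds $1-10/27>5/8$.

Within each block, the coordinates of $h$ are independent fair bits. By Jensen's inequality, the moment generating function of the average over all blocks is at most that of the average over one block. The Chernoff–Hoeffding bound then gives probability at most $e^{-2k/64}=e^{-\kappa}$.

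We also have $\kappa\le m\le|I|/10$ and $m\kappa>10V^2/32\ge10^5W^2$. Theorem 2 yields $\Gamma\ge W|I|/(10v)$.

Since $\Gamma\ge0$, every stage therefore ends with $|I|\le v(100+10\Gamma/W)$. The next stage creates at most $200+20\Gamma/W$ cells. Hence
$$N_\Pi(V)\le2+(200+20\Gamma/W)\log_2T,$$
and (9) proves (a).

(b) The quantity $WN_{\Pi_j}(W)+\sqrt{Td_j}$ is nondecreasing in $j$ and lies in $[W,2WT]$. We keep only the largest class in each dyadic range of this quantity. This loses a factor of two and leaves $M\le2+\log_2T$ classes.

Let $\mu$ be the equal mixture of $\delta_{h_0}$ and the uniform laws on these classes. Apply Theorem 1 with $\mathcal X=[T]$ and $w=W/\sqrt T$. As schemes, use the one-cell partition and an optimal partition for each class.

The one-cell scheme gives the bound for $h_0$. For $h\in\Pi_j$, the relative entropy on a cell $J$ is at most $\ln(M+1)+\mathrm{rk}(J)$. With $N=N_{\Pi_j}(W)$, the scheme of that class therefore has
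$$D_{\mathsf S}(\delta_h)\le\frac NT\max_J|J|\big(1+\ln(M+1)+\mathrm{rk}(J)\big)\le\frac{NW^2}T\big(2+\ln(M+1)\big).$$
Both $\sqrt{TND_{\mathsf S}}$ and $\sqrt T\,D_{\mathsf S}/w$ are then $\tilde O(WN)$. Finally, $\mathrm{KL}(\delta_h\|\mu)\le\ln(M+1)+d_j$.

For a single class, group the cells of an optimal partition by the least power of two $m\ge|J|$. Run a separate copy of the agent above on the rounds of each group, dividing $\beta$ among the $O(\ln T)$ groups. A group consisting of one round costs at most $1$.

A group of $N'$ cells has $T'\le N'm$ rounds and dimension $d'\le2N'W^2/m$. Thus $\sqrt{T'd'}\le\sqrt2\,N'W$, and the group contributes $\tilde O(N'W)$. Summing over groups completes the proof. ∎

By (9), changing $W$ by a polylogarithmic factor changes $WN_\Pi(W)$ only by such a factor. Theorem 3 thus has two consequences, both up to logarithms:

- The least value of $W+\Gamma$ over $W$-safe agents is $WN_\Pi(W)$, once $W$ exceeds $\sqrt T$ by a polylogarithmic factor.
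- For a nested sequence starting from $\{h_0\}$, the tuned rates $\sqrt{T(1+d_j)}$ can hold simultaneously with high probability **if and only if** $N_{\Pi_j}(\sqrt T)=\tilde O(\sqrt{1+d_j})$ for all $j$.

### E. Optimal Rates for the Two Examples

**Corollary 1 (Embedding priors).** For every prior of Example 1, there is an agent such that, with probability at least $1-\beta$, for all $t$ and $\rho$,
$$\mathrm{reg}_t(\rho)\le\tilde O\Big(\sqrt{KT}\,\big(b+\mathrm{KL}(\rho\|\mu)^{f/(f+1)}\big)\Big).$$
For every $f$, the exponent $f/(f+1)$ cannot be lowered, even when $K=2$ and $b=1$.

*Proof:* For each power of two $g$ with $g^f\le T$, define a scheme as follows. Send the values of each feature independently and uniformly into $g$ buckets. The cells are the $N=g^f$ products of buckets.

Assume that $\mathrm{KL}=\mathrm{KL}(\rho\|\mu)$ is finite, and order the parameters with $\theta_0$ first. The chain rule gives $\mathrm{KL}=c_0+\sum_vc_v$, where $c_0$ is the relative entropy of $\theta_0$ and
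$$c_v=\mathbb E_\rho\,\mathrm{KL}\big(\rho_{\theta_v\mid\theta_0,\theta_{<v}}\,\|\,\mu_{\theta_v\mid\theta_0}\big).$$
All these terms lie in $[0,b]$.

On a cell $J$, the rule depends only on $\theta_0$ and on the parameters of a set $V_J$ of values. Each value belongs to $V_J$ independently with probability $1/g$. As in the usual proof of Shearer's inequality, data processing, the chain rule and convexity give
$$\mathrm{KL}(\rho_J\|\mu_J)\le c_0+\sum_{v\in V_J}c_v.$$
Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\max_J\sum_{v\in V_J}c_v\le b\ln\sum_J\mathbb E\exp\Big(\sum_{v\in V_J}\frac{c_v}b\Big)\le b\ln T+\frac{2\,\mathrm{KL}}g.$$
Therefore $N+D_{\mathsf S}(\rho)\le g^f+1+b(1+\ln T)+2\,\mathrm{KL}/g$. In (3), take the largest power of two $g\le\max\{1,\mathrm{KL}^{1/(f+1)}\}$. This proves the upper bound, unless $g^f>T$, in which case the bound is trivial.

For the converse, let $\mathcal X=[m]^f$, and let each context appear $T/m^f$ times. Take all parameters to be independent fair bits, with
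$$h(x)=\theta_0\cdot(\theta_{x^1}\oplus\dots\oplus\theta_{x^f}).$$
These rules form a linear class $\Pi$. The rule $h_0$ has relative entropy at most $\ln2$, and every other rule of $\Pi$ has at most $(fm+1)\ln2$.

A set of $qT$ rounds contains at least $qm^f$ distinct contexts, so some feature takes at least $q^{1/f}m$ values on it. Contexts with distinct values of one feature give linearly independent parities. The set therefore has rank at least $q^{1/f}m$, which gives
$$N_\Pi(w\sqrt T)\ge(m/w^2)^{f/(f+1)}.$$
An agent satisfying the stated bound with any exponent is $w\sqrt T$-safe for a polylogarithmic $w$. Take $T=m^f$ and let $m$ grow. Theorem 3(a) forces regret $\sqrt T\,m^{f/(f+1)}$, up to logarithms. ∎

For $f=1$, this is an online counterpart of the parameter-free bounds in [2]. If a prior policy gives every action probability at least $\varepsilon$, the regret against every policy $\pi$ is
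$$\tilde O\bigg(\sqrt{KT}\Big(\ln\frac1\varepsilon+\sqrt{\textstyle\sum_x\mathrm{KL}(\pi(\cdot|x)\|\mu(\cdot|x))}\Big)\bigg).$$
With two features, the optimal exponent already rises to $2/3$.

**Corollary 2 (Gaussian halfspaces).** Let $w\ge1$, $T\ge d^2$ and $d\ge Cw^2\ln T$. In Example 2, there is a context sequence on which every $w\sqrt T$-safe agent has, for some reward sequence, expected regret at least
$$\frac{c\,d\sqrt T}{w\ln T}$$
against a posterior with $\mathrm{KL}(\rho\|\mu)\le Cd\ln T$.

*Proof:* Put $W=w\sqrt T$, $\kappa=c_1d/\ln T$ for a small constant $c_1$, and $m=\lceil10^5W^2/\kappa\rceil$. The assumptions give $\kappa\le d\le m\le T/10$.

An $m\times d$ matrix of independent signs has operator norm at most $C(\sqrt m+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ [17, Theorem 4.4.5]. Take $u^2=m\ln T+1$ and a union bound over at most $T^m$ sets of rows. This gives vectors $x_1,\dots,x_T\in\{\pm d^{-1/2}\}^d$, any $m$ of which form a matrix of norm at most $C\sqrt{m\ln T/d}$. Let $\mathcal X$ consist of these vectors.

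Let $\nu$ be the law of the Gaussian halfspace, and put $\psi(y)=\min\{1,\max\{0,1+5y\}\}$. For $|J|=m$, the function $\theta\mapsto\sum_{t\in J}\psi(\langle\theta,x_t\rangle)$ dominates $\sum_{t\in J}h(x_t)$. Its mean is at most $0.58m$, and its Lipschitz constant is at most $Cm\sqrt{\ln T/d}$.

An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2a^2)}$ [14, Theorem 5.6]. This gives (8) when $c_1$ is small enough. By Theorem 2 with $I=[T]$, the regret averaged over $h\sim\nu$ is at least $WT/m$, which is at least $10$.

By Sauer's lemma, halfspaces induce at most $(T+1)^d$ rules on $\mathcal X$. The rules of $\nu$-mass below $(T+1)^{-d-1}$ therefore contribute at most $1$ to this average. So some rule of mass at least $(T+1)^{-d-1}$ has expected regret at least $WT/(2m)\ge c\,d\sqrt T/(w\ln T)$. Its relative entropy to $\mu$ is at most $(d+1)\ln(T+1)+\ln2$. ∎

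Proposition 1 with the fixed rate $\lambda=w/\sqrt{KT}$ already gives regret $\tilde O(\sqrt{KT}(w+\mathrm{KL}/w))$. For Gaussian halfspaces, no tuning procedure improves on this in the worst case by more than logarithmic factors.

## IV. Conclusion

We related the cost of tuning $\lambda$ online to how much relative entropy survives restriction to a small set of contexts. This gave a regret bound for every prior and a converse for every agent. Together they yield the optimal trade-off for all binary linear classes, and the optimal exponents for embedding and Gaussian priors.

We have not shown that Theorems 1 and 2 match for every prior: an agent might gain by learning from the rewards which partition to use. The converses concern high-probability guarantees, and the upper bound needs a sequence fixed in advance, as [7] shows it must. Reducing the logarithmic factors and finding efficient implementations also remain open.
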